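\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\usepackage[noend]{algpseudocode}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\tO}{\tilde O}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title{Exact subquadratic eigenvector transforms for sparse symmetric matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvector matrix of a sparse symmetric matrix is usually dense, and multiplying it by a vector in the standard ways takes $\Theta(n^2)$ operations.
We show that, after a precomputation whose cost we do not count, quadratic cost is never necessary.
Every real symmetric $n\times n$ matrix with $O(n)$ nonzeros has an orthogonal eigenvector matrix that can be applied with $\tO(n^{7/4})$ operations in exact real arithmetic.
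The bound is $\tO(n^{3/2})$ if no eigenvalue has multiplicity above $\sqrt n$.
In particular, every sparse graph has an exact subquadratic Fourier transform.
If the absolute row sums are $O(1)$ and every interval of length $n^{-1/2}$ contains $\tO(\sqrt n)$ eigenvalues, the transform can be carried out exactly by $\tO(n^{3/2})$ Givens rotations on a zero-padded vector, and is then numerically stable.
This holds with high probability for random regular graphs of fixed degree at least three, and for the Anderson model with fixed uniform disorder on any graph of bounded degree.
The exponent $3/2$ is optimal among rotation algorithms that use the matrix as a black box.
\end{abstract}

\section{Introduction}

A real symmetric $n\times n$ matrix factors as $A=Q\Lambda Q^T$, with $\Lambda$ diagonal and $Q$ orthogonal.
Once this factorization is known, it is used through the maps $x\mapsto Q^Tx$ and $y\mapsto Qy$, which we call eigenvector transforms.
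Eigensolvers based on successive band reduction~\cite{BLS} hold $Q$ as a product with one factor per stage.
Solomonik, Ballard, Demmel, and Hoefler~\cite{SBDH} use many stages to lower the communication needed for eigenvalues.
They identify the back-transformation as the drawback, since every stage adds quadratic storage and quadratic work per vector.

For a general dense matrix, one quadratic factor is unavoidable, because $Q$ has $n(n-1)/2$ free parameters.
A sparse matrix has far fewer parameters, but orthogonal reduction fills it in.
We ask whether a matrix that is cheap to multiply by always has an eigenvector matrix that is cheap to multiply by.

When $A$ is the Laplacian or adjacency matrix of a graph, this is the question of whether the graph has a fast Fourier transform.
Exact speedups are known for special structure, such as three-term recurrences~\cite{DHR} and graph symmetries~\cite{LO}.
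For general graphs, earlier work fits a short product of Givens rotations to $Q$ by greedy or descent methods, and accepts the resulting error~\cite{LGT,FB,RR}.
Frerix and Bruna~\cite{FB} show that a typical orthogonal matrix needs $\Omega(n^2/\log n)$ rotations even approximately, and ask which structured matrices need fewer.
We know of no published subquadratic exact transform for general sparse graphs.

We give two algorithms.
Suppose that multiplying by $A$ takes $m$ operations, where $n\le m\le n^2$.
The first algorithm works in exact arithmetic and makes no assumption on $A$.
It applies a suitable $Q$ in $\tO(n^{3/2}m^{1/4})$ operations, and any matrix function $f(A)$ in $\tO(n\sqrt m)$ operations.
If the eigenvalue multiplicities are at most $\sqrt m$, it applies any choice of $Q$ in $\tO(n\sqrt m)$ operations (Theorem~\ref{thm:arith}).
Thus any polynomial saving over $n^2$ for $A$ gives a polynomial saving for $Q$.
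This covers all graphs with $O(n^{2-\epsilon})$ edges, as well as dense matrices such as symmetric Toeplitz matrices.
We do not claim that this algorithm is numerically stable.

The second algorithm consists only of Givens rotations, applied to the input padded with zeros.
Suppose that $A$ has at most $m$ nonzeros, that its absolute row sums are at most one, and that every interval of length $1/d$ contains at most $k$ eigenvalues.
Then $\tO(d(m+k^2))$ rotations apply $Q$ exactly (Theorem~\ref{thm:rot}).
For evenly spread eigenvalues this is again $\tO(n\sqrt m)$.
No gap between individual eigenvalues is needed, and the count does not depend on the working precision.
For rotation algorithms that treat $A$ as a black box, this bound is optimal up to logarithmic factors, and some restriction on clustering is necessary (Theorem~\ref{thm:lower}).

Both algorithms run a short recurrence on the input and record a few linear measurements at each step.
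The record is a structured function of $Q^Tx$, which can be inverted quickly.
This plan comes from the block Krylov linear solvers of Eberly, Giesbrecht, Giorgi, Storjohann, and Villard~\cite{E06,E07}, which are the closest earlier work.
Their results give an $\tO(n^{3/2})$ representation of the inverse of a sparse matrix.
They rely on preconditioning $A$, which changes its eigenvectors.
Our main steps are to find cheap measurements without changing $A$, to handle large eigenspaces, and to replace the recurrence by one made of rotations.

All bounds concern applying the transform.
Its coefficients are real numbers derived once from an exact eigendecomposition, and we do not give a faster way to compute that decomposition.

\section{Theoretical Cost Model}

A \emph{linear program} of size $s$ is a sequence of $s$ instructions $z\gets ax+by$.
Here $a,b$ are real constants, and $x,y$ are inputs or earlier results.
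A matrix has \emph{cost} $s$ if a linear program of size at most $s$ multiplies it by an arbitrary vector.
Reversing the data flow shows that a matrix and its transpose have the same cost, up to a constant factor and a term linear in the dimensions.

An orthogonal $n\times n$ matrix $Q$ has \emph{rotation cost} $s$ if $Q\oplus Z$ is a product of at most $s$ Givens rotations for some orthogonal matrix $Z$.
These rotations map $(x,0)$ to $(Qx,0)$, and their inverses in reverse order apply $Q^T$.
They may act on any pairs of coordinates, and they use $O(s)$ extra coordinates.
With unit roundoff $\varepsilon$, each rotation perturbs the vector by $O(\varepsilon)$ times its norm, including the effect of rounding its coefficients.
The computed transform therefore has error $O(s\varepsilon)\|x\|$ whenever $s\varepsilon\le1$.

In the Bulk Synchronous Parallel setting of~\cite{SBDH}, either representation can be applied to $t\ge p$ vectors by giving each of $p$ processors a copy and $t/p$ vectors.
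Each processor performs $O(st/p)$ operations and exchanges $O(s+nt/p)$ words, in $O(1)$ supersteps.

Norms are Euclidean or spectral, $X^*$ is the conjugate transpose, and $X^+$ is the pseudoinverse.
Eigenvalues are counted with multiplicity, and intervals are closed.
We assume $n\ge2$.
All auxiliary dimensions are polynomial in $n$, and $\tO$ hides a fixed power of $\log n$.

\section{Building Blocks}

We need rules for composing products of rotations, an exact way to apply Cauchy-like matrices with them, and a way to choose the measurements.

\subsection{Encodings}

We borrow block encodings from quantum computing~\cite{GSLW}, but count gates on pairs of coordinates, as in~\cite{Ailon}.
A \emph{gate} is a complex unitary matrix acting on at most two coordinates.
An \emph{encoding} of $X$ with \emph{scale} $\alpha$ and \emph{size} $s$ is a product of at most $s$ gates that has $X/\alpha$ as a submatrix, with rows and columns in a specified order.
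We place $x$ on the input coordinates and zero elsewhere, and read $Xx/\alpha$ on the output coordinates.

Separating real and imaginary parts turns each gate into $O(1)$ real rotations.
So a real matrix with an encoding of size $s$ has cost $O(s)$ plus its number of rows, whatever the scale.

\begin{lemma}\label{lem:rules}
Let $X_i$ have encodings of scale $\alpha_i$ and size $s_i$.
Their product, direct sum, and sum have encodings of scale $\prod\alpha_i$, $\max\alpha_i$, and $\sum\alpha_i$, respectively.
Their vertical or horizontal concatenation has one of scale $(\sum\alpha_i^2)^{1/2}$.
In each case the size is $\sum s_i$ plus a term linear in the total of their dimensions.

A $p\times q$ matrix $X$ of rank at most $r$ has an encoding of scale $\|X\|$ and size $O((p+q)r)$.
If $X$ is diagonal, size $O(p)$ suffices.
\end{lemma}
\begin{proof}
A gate on a coordinate and a fresh zero multiplies that coordinate by any scalar of modulus at most one.
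This encodes diagonal matrices, and also lets us increase any scale.
The rank bound follows from a thin singular value decomposition and Givens QR factorization of its two outer factors.

For a product, identify the outputs of one encoding with the inputs of the next, and keep all other coordinates disjoint.
For a direct sum, equalize the scales and use disjoint coordinates.
Let $\alpha$ be the claimed scale in the remaining cases.
For vertical concatenation, split each input into copies with weights $\alpha_i/\alpha$.
Horizontal concatenation follows by taking adjoints.
For a sum, split the inputs and combine the outputs with weights $\sqrt{\alpha_i/\alpha}$.
\end{proof}

The next lemma is oblivious amplitude amplification~\cite{BCCKS}.

\begin{lemma}\label{lem:amp}
A real orthogonal $n\times n$ matrix $Q$ with an encoding of scale $\alpha$ and size $s$ has rotation cost $O(\alpha(s+n))$.
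\end{lemma}
\begin{proof}
Increase the scale to $1/\sin\phi$, where $\phi=\pi/(4\ell+2)$ and $\ell=O(\alpha)$ is a positive integer.
Pass to real coordinates, discard unused ones, and move the inputs and outputs to the first $n$ positions.
Call the resulting orthogonal matrix $G$.
Let $E$ be the first $n$ columns of the identity and let $J=2EE^T-I$.
Then
\[GE=\sin\phi\,EQ+\cos\phi\,F,\quad F^TF=I,\quad E^TF=0.\]
For a unit vector $x$, consider the plane spanned by $Fx$ and $EQx$.
On this plane, $-J$ is the reflection fixing $Fx$, and $GJG^T$ is the reflection fixing $GEx$.
Their product rotates by $2\phi$ from $Fx$ toward $EQx$.
Since $(2\ell+1)\phi=\pi/2$, we get $(-GJG^TJ)^\ell GE=EQ$.
This product therefore has the form $Q\oplus Z$.
Each sign change in it becomes a rotation if we also negate one spare coordinate.
\end{proof}

\subsection{Cauchy-like Matrices}

A matrix $C$ is Cauchy-like if $\Xi C-C\Lambda$ has low rank for diagonal matrices $\Xi$ and $\Lambda$.
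Such matrices can be applied exactly by polynomial arithmetic~\cite{Ger}, or approximately by multipole expansions~\cite{GR,Pan}.
We need exactness together with a small scale, so we combine the two methods.
Polynomial arithmetic has exponentially large scale, and we use it only on exponentially small terms of the expansion.

\begin{lemma}\label{lem:poly}
Let $h$ be a power of two, and let $x,y\in[-1/2,1/2]^h$.
The matrices $V_h(x)=[x_i^j]_{i,\,0\le j<h}$ and $[1/(1-x_iy_j)]$ have encodings of size $\tO(h)$ with scales $8^h$ and $64^h$, respectively.
\end{lemma}
\begin{proof}
Multiplication by a fixed polynomial $f$ is a submatrix of a circulant matrix.
By the unitary FFT, it has an encoding of nearly linear size whose scale is $\|f\|_1$, the sum of the absolute values of the coefficients.

Write $\sum_i a_i/(1-x_it)=N(t)/P(t)$ with $P=\prod_i(1-x_it)$.
Compute $N$ from $a$ along a binary tree, using $N=N_1P_2+N_2P_1$.
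Merging two groups of $l$ terms has scale at most $\sqrt2\cdot2^l\le4^l$.
Multiplying over $l=1,2,4,\ldots,h/2$ shows that $a\mapsto N$ has scale at most $4^h$ and size $\tO(h)$.

The vector $V_h(x)^Ta$ consists of the first $h$ Taylor coefficients of $N/P$.
The series $1/P$ has $\|1/P\|_1\le2^h$, which gives scale $8^h$.
For the second matrix, form $N$ and $P$ with the nodes $y$, evaluate $N$ at the $x_i$, and divide by $P(x_i)$.
Since $|P(x_i)|\ge2^{-h}$, the scale is at most $4^h8^h2^h$.
\end{proof}

\begin{lemma}\label{lem:sep}
Let $C$ be $p\times q$, and let $X,Y$ be real diagonal matrices of norm at most $1/16$.
If $R=C-XCY$ has rank at most $r$, then $C$ has an encoding of scale $O(\|C\|)$ and size $\tO((p+q)r)$.
\end{lemma}
\begin{proof}
Pad with zeros to order $N=O(p+q)$, a power of two, and assume $1\le r\le N$.
We have $\|R\|\le2\|C\|$ and $C=\sum_{j\ge0}X^jRY^j$.
Let $h_0$ be the least power of two with $4^{h_0}\ge r$.
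Encode the terms with $j<h_0$ by the rank bound of Lemma~\ref{lem:rules}.
Their scales add to $O(\|R\|)$.

For the other terms, write $R$ as a sum of at most $r$ matrices $\sigma uv^*$, with unit vectors $u,v$ and $\sigma\le\|R\|$.
Apply the identity
\[\sum_{j\ge h_0}z^j=\sum_{h}z^h\sum_{j<h}z^j+\frac{z^N}{1-z}\]
entrywise with $z=x_iy_l$, where $h$ runs over the powers of two in $[h_0,N/2]$.
For $uv^*$, the term indexed by $h$ is
\[X^h\,\diag(u)V_h(x)\,V_h(y)^T\diag(\bar v)\,Y^h,\]
where the Vandermonde matrices are now $N\times h$.

Divide $\diag(u)V_h(x)$ into square blocks, and let $u_g$ be the part of $u$ in block $g$.
By Lemma~\ref{lem:poly}, that block has scale $8^h\|u_g\|$, so the concatenation has scale $8^h$.
The whole term thus has scale $16^{-2h}8^{2h}=4^{-h}$ and size $\tO(N)$.
The last term of the identity has scale $16^{-2N}64^N=4^{-N}$ and size $\tO(N)$.
The total scale of these terms is at most $2r\|R\|4^{-h_0}\le2\|R\|$.
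\end{proof}

\begin{lemma}\label{lem:cauchy}
Let $\Xi,\Lambda$ be diagonal matrices with no common diagonal value, either both real or both unitary.
Let $C$ be $p\times q$ with $\rank(\Xi C-C\Lambda)\le r$.
Then $C$ has an encoding of scale $O(\|C\|\log^2n)$ and size $\tO((p+q)r)$.
If $C$ has full column rank, the same holds for $C^+$, with $\|C^+\|$ in place of $\|C\|$.
\end{lemma}
\begin{proof}
In the unitary case, choose a point $\zeta$ of the unit circle that is not a diagonal value, and apply $z\mapsto i(z+\zeta)/(z-\zeta)$ to both diagonals.
They become real, and $\Xi C-C\Lambda$ is multiplied on each side by an invertible diagonal matrix.
So assume that the diagonal values $\xi_i,\lambda_j$ are real.

Call a rectangle of indices \emph{separated} if, for some $c$ and $\tau>0$, its rows satisfy $|\xi_i-c|\le\tau/256$ and its columns satisfy $|\lambda_j-c|\ge\tau$, or the same holds with rows and columns exchanged.
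In the first case Lemma~\ref{lem:sep} applies to the submatrix, with the corresponding parts of
\[X=16(\Xi-cI)/\tau,\qquad Y=(\tau/16)(\Lambda-cI)^{-1}.\]
The second case follows by taking adjoints.
A \emph{layer} is a family of rectangles with disjoint row sets and disjoint column sets.
By the direct sum and sum rules, it suffices to partition all index pairs into $O(\log^2n)$ layers of separated rectangles.

Given real keys $a_i,b_j$, the set $\{(i,j):a_i<b_j\}$ splits into $O(\log n)$ layers.
To see this, bisect the sorted list of distinct keys, take the rectangle of lower rows and upper columns, and recurse in both halves.
Applying this to $\xi_i<\lambda_j$ and to the reverse inequality, we are left with rectangles whose rows and columns lie on opposite sides of some point $c$.
It remains to split each of these into $O(\log n)$ separated layers.

Say $\xi_i<c<\lambda_j$.
Let $\theta=257/256$, and fix an integer $T$ with $\theta^T\ge256$.
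Set $a_i=\lfloor\log_\theta(c-\xi_i)\rfloor$ and $b_j=\lfloor\log_\theta(\lambda_j-c)\rfloor$.
A rectangle on which $a_i=a$ is constant is separated, with center $c-\theta^a$ and $\tau=\theta^a$.
Hence each value of $b_j-a_i$ in $[-T,T]$ gives one separated layer.
The sets $a_i+T<b_j$ and $b_j+T<a_i$ each split into $O(\log n)$ layers, and every rectangle contained in either set is separated with center $c$.
This proves the claim for $C$.

Let $G=C^*C$. Then
\[\Lambda G-G\Lambda=(\Lambda C^*-C^*\Xi)C+C^*(\Xi C-C\Lambda)\]
has rank at most $2r$, and so does $\Lambda G^{-1}-G^{-1}\Lambda$.
Thus $C^+=G^{-1}C^*$ satisfies $\rank(\Lambda C^+-C^+\Xi)\le3r$, and the first claim applies to it.
\end{proof}

\subsection{Selection of Ports}

Our measurements are selected entries of $\Omega x$, which we call \emph{ports}.
The matrix $\Omega$ is the randomized Hadamard transform of Ailon and Chazelle~\cite{AC}, adapted to arbitrary $n$.

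\begin{lemma}\label{lem:flat}
For every orthogonal $n\times n$ matrix $Q$, there is a real orthogonal $n\times n$ matrix $\Omega$, a product of $O(n\log n)$ gates, such that all entries of $\Omega Q$ are $O(\sqrt{\log n/n})$.
\end{lemma}
\begin{proof}
Let $n'$ be the largest power of two not exceeding $n$.
Apply random signs and then the normalized Hadamard matrix to the first $n'$ coordinates.
By Hoeffding's inequality, each affected entry has square above $t/n'$ with probability at most $2e^{-t/2}$.
With $t=2\ln(4n^2)$, some choice of signs bounds them all.
Repeat on the last $n'$ coordinates.
\end{proof}

We use the matrix Chernoff bound~\cite{Tropp} in the following form.
Consider a sum of independent positive semidefinite $N\times N$ matrices, each of norm at most $R$, whose expectation lies between $\mu_1I$ and $\mu_2I$.
The sum lies between $\mu_1I/2$ and $2\mu_2I$, except with probability at most $2Ne^{-\mu_1/(8R)}$.

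\begin{lemma}\label{lem:ports}
Let $Y$ be $n\times N$, with $N\le2n$ and entries $O(\sqrt{\log n/n})$.
Let $\Phi$ have $N$ columns and satisfy $\|\Phi\|^2\le\kappa$, where $\kappa\ge1$.
Set $K_t=\Phi\diag(Y_{t1},\ldots,Y_{tN})$, and suppose that $I/4\preceq\sum_{t=1}^nK_t^*K_t\preceq I$.
Then there are a set $T$ of $O(\kappa\log^2n)$ indices and a number $\rho\ge\min(1,\kappa/n)$ such that
\[\rho I/8\preceq\sum_{t\in T}K_t^*K_t\preceq2\rho I.\]
\end{lemma}
\begin{proof}
Let $\rho=\min(1,c\kappa\log^2n/n)$ for a large constant $c$.
If $\rho=1$, take all indices.
Otherwise include each index independently with probability $\rho$.
The summands have norm $O(\kappa\log n/n)$, so for large $c$ the two inequalities fail with probability below $1/4$.
By Markov's inequality, $|T|\le2\rho n$ with probability at least $1/2$.
\end{proof}

Note that $\sum_{t=1}^nK_t^*K_t$ is the entrywise product of $\Phi^*\Phi$ and $Y^*Y$.

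\section{Eigenvector Transforms}

Block Lanczos with $r$ starting vectors reduces a symmetric matrix to band-width $r$ in about $n/r$ steps.
It thus plays the role of the full-to-band stage of~\cite{SBDH}, while touching $A$ only through products.
Our algorithms have the same two-stage form, but do not build the dense Lanczos basis.
The first stage records $r$ ports over $d$ steps, at a cost of about $dm$.
The second applies the pseudoinverse of a Cauchy-like matrix, at a cost of about $dr^2$.
With $rd$ close to $n$, the two costs balance at $r=\sqrt m$.

\subsection{Transform in Exact Arithmetic}

Fix an integer $k\in[1,n]$.
Call an eigenvalue \emph{light} if its multiplicity is at most $k$, and \emph{heavy} otherwise.
Given any orthogonal eigenvector matrix $Q$, let $Q_L$ consist of its columns for light eigenvalues, so that $AQ_L=Q_L\Lambda_L$.
Let $h$ be the monic polynomial with one simple root at each heavy eigenvalue.
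Its degree is at most $d=\lceil n/k\rceil$.

Choose distinct real numbers $\xi_1,\ldots,\xi_d$ outside the spectrum, and let $\ell_1,\ldots,\ell_d$ be their Lagrange basis polynomials.
Take $\Omega$ from Lemma~\ref{lem:flat} and set $Y=\Omega Q_L$.
For a set $T$ of ports, define
\[C_{(t,j),a}=\ell_j(\lambda_a)Y_{ta},\qquad t\in T,\quad 1\le j\le d.\]

Algorithm~\ref{alg:arith} requires $C$ to have full column rank.
To obtain this for an arbitrary spectrum, we rescale the columns of a Vandermonde matrix into nearly isotropic position, following Barthe~\cite{Barthe} and Forster~\cite{Forster}.
The rescaling is used only in the proof.

\begin{algorithm}[t]
\caption{$[z]\gets\text{Light-Transform}(x)$}\label{alg:arith}
\begin{algorithmic}[1]
\Require $C$ has full column rank.
\State Set $x_0=h(A)x$ and $x_j=Ax_{j-1}$ for $0<j<d$.
\State Record $(\Omega x_j)_t$ for $t\in T$ and $0\le j<d$.
\State For each $t$, combine its $d$ recorded values to obtain $y_{(t,j)}=(\Omega\,\ell_j(A)x_0)_t$ for $1\le j\le d$.
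\State Set $z=h(\Lambda_L)^{-1}C^+y$.
\Ensure $z=Q_L^Tx$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:light}
If the real symmetric matrix $A$ has cost $m\ge n$, then $Q_L$ and $Q_L^T$ have cost $\tO(nm/k+nk)$.
\end{lemma}
\begin{proof}
We first choose $T$.
Extend the list of light eigenvalues to length $kd$ by adding new distinct numbers.
Sort the list, and divide it into $k$ classes according to position modulo $k$.
Each class contains $d$ distinct values, so its vectors $\varphi_a=(1,\lambda_a,\ldots,\lambda_a^{d-1})^T$ form a basis.
Hadamard's inequality, applied to each class, shows that
\[f(M)=\sum_{a=1}^{kd}\ln\|M\varphi_a\|^2-k\ln(\det M)^2\]
is bounded below on invertible real $d\times d$ matrices.

Let $u_a=M\varphi_a/\|M\varphi_a\|$.
Suppose that a unit vector $w$ satisfies $\sum_a(w^Tu_a)^2>4k$.
Replacing $M$ by $(I-ww^T/2)M$ changes $f$ by
\[\sum_a\ln\Big(1-\tfrac34(w^Tu_a)^2\Big)+k\ln4<-k.\]
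This can happen only finitely often, so some $M$ gives $\|\sum_au_au_a^T\|\le4k$.

Let $\Phi$ have as columns the vectors $u_a$ of the actual light eigenvalues.
These are unit vectors and $Y^TY=I$, so $\sum_tK_t^TK_t=I$.
Lemma~\ref{lem:ports} gives a set $T$ of $r=O(k\log^2n)$ ports for which the stacked matrices $K_t$ have full column rank.
This stack differs from $C$ by a scaling of the columns and an invertible $d\times d$ transformation within each block of rows.
Hence $C$ has full column rank.

Since $h(A)=Q_Lh(\Lambda_L)Q_L^T$, line~3 produces $y=Ch(\Lambda_L)Q_L^Tx$.
The algorithm is therefore correct.
Lines~1--3 cost $O(d(m+n\log n)+rd^2)=\tO(dm)$.

Let $\Xi$ be diagonal with entry $\xi_j$ at position $(t,j)$.
The polynomial $(\lambda-\xi_j)\ell_j(\lambda)$ is a constant multiple of $\prod_l(\lambda-\xi_l)$.
So the $d$ rows of $\Xi C-C\Lambda_L$ belonging to one port are proportional, and this matrix has rank at most $r$.
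By Lemma~\ref{lem:cauchy}, line~4 costs $\tO((rd+n)r)=\tO(nk)$.
\end{proof}

A few ports cannot distinguish all directions in a large eigenspace.
We obtain bases for those spaces by applying the method a second time, to parts of the spectral projectors.

\begin{theorem}\label{thm:arith}
Let $A$ be a real symmetric $n\times n$ matrix of cost $m$, where $n\le m\le n^2$.
\begin{enumerate}
\item For every real function $f$ on the spectrum, $f(A)$ has cost $\tO(n\sqrt m)$.
\item If every eigenvalue has multiplicity at most $\sqrt m$, then every orthogonal eigenvector matrix of $A$ has cost $\tO(n\sqrt m)$.
\item In all cases, some orthogonal eigenvector matrix of $A$ has cost $\tO(n^{3/2}m^{1/4})$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take $k=\lceil\sqrt m\rceil$.
Part~2 is Lemma~\ref{lem:light}.
For part~1, let $g$ be a polynomial of degree at most $n/k$ that agrees with $f$ on the heavy eigenvalues.
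Then
\[f(A)=g(A)+Q_L\,(f-g)(\Lambda_L)\,Q_L^T,\]
and Horner's rule applies $g(A)$ at cost $O(nm/k)$.
The bound in part~1 also holds when $m>n^2$, by dense multiplication.

For part~3, take instead $k=\lceil n^{1/2}m^{1/4}\rceil$.
Since $k^2\ge m$, the light columns have cost $\tO(nk)$.
Consider a heavy eigenvalue, of multiplicity $\mu>k$.
By part~1, its spectral projector $P$ has cost $\tO(n\sqrt m)=\tO(k^2)$.

Let $S$ consist of $\mu$ columns of the identity such that $PS$ has rank $\mu$.
Then $G=S^TPS$ is positive definite, and the columns of $PSG^{-1/2}$ are an orthonormal basis of the eigenspace.
The matrix $G$ has order $\mu$ and cost $\tO(k^2)$, where $k^2\ge n\ge\mu$.
Part~1 applied to $G$ shows that $G^{-1/2}$ has cost $\tO(\mu k)$.
So the basis has cost $\tO(k^2+\mu k)=\tO(\mu k)$.
The multiplicities add to at most $n$, which gives a total cost of $\tO(nk)$.
\end{proof}

The theorem also bounds the combined back-transformation of any sequence of band reductions.

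\begin{corollary}
Under the assumptions of part~2, every orthogonal matrix $P$ for which $P^TAP$ is tridiagonal has cost $\tO(n\sqrt m)$.
\end{corollary}
\begin{proof}
Let $R$ be an orthogonal eigenvector matrix of $P^TAP$.
Then $PR$ is one of $A$.
Lemma~\ref{lem:light} with $k=\lceil\sqrt m\rceil$ applies to both, and $P=(PR)R^T$.
\end{proof}

\subsection{Transform by Rotations}

Block Krylov matrices can be exponentially ill-conditioned, which is why the sparse solver of Peng and Vempala~\cite{PV} uses long words.
To obtain a transform made of rotations, we change the recurrence in two ways.
First, we replace $A$ by a unitary walk $U$, as in~\cite{Szegedy,LC}.
Second, we read each port by rotating part of its value into a fresh coordinate.

Such a reading disturbs the recurrence.
We show that the disturbance has low rank, so the record remains Cauchy-like, and that it costs only a logarithmic factor in conditioning.
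The comparison of damped and undamped evolutions follows an idea of Haraux~\cite{Haraux} from control theory.

Suppose that $A$ has an encoding of scale $\alpha$ and size $m\ge n$.
Put $B=A/(2\alpha)$.
Write $Bq_a=\cos\theta_a\,q_a$, where $q_a$ is column $a$ of $Q$ and $\theta_a\in[\pi/3,2\pi/3]$.
Let $E$ denote the first $n$ columns of the identity.

\begin{lemma}\label{lem:walk}
There are a product $U$ of $O(m)$ gates and a matrix $\Psi$ with $2n$ orthonormal columns such that
\[U\Psi=\Psi\Theta,\quad E^*\Psi=[Q\ \ Q]/\sqrt2,\quad \Psi\Psi^*E=E,\]
where $\Theta=\diag(e^{i\theta_a})\oplus\diag(e^{-i\theta_a})$.
\end{lemma}
\begin{proof}
Let $G$ be a product of $O(m)$ gates on $O(m)$ coordinates with leading block $B$, and set
\[H=\frac12\begin{bmatrix}I&I\\I&-I\end{bmatrix}
\begin{bmatrix}0&G\\G^*&0\end{bmatrix}
\begin{bmatrix}I&I\\I&-I\end{bmatrix}.\]
Then $H=H^*$, $H^2=I$, and $E^*HE=B$.
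Let $U=(2EE^*-I)H$.

Put $v_a=Eq_a$, and define $w_a$ by $Hv_a=\cos\theta_a\,v_a+\sin\theta_a\,w_a$.
Then $E^*w_a=0$, and the $w_a$ are orthonormal because $H$ is unitary.
From $H^2=I$ we get $Hw_a=\sin\theta_a\,v_a-\cos\theta_a\,w_a$.
It follows that $(v_a\pm iw_a)/\sqrt2$ is an eigenvector of $U$ with eigenvalue $e^{\pm i\theta_a}$.
Take these vectors as the columns of $\Psi$.
\end{proof}

We use the large sieve inequality~\cite{MV}.
It states that if angles $\phi_a$ are pairwise at least $\delta$ apart modulo $2\pi$, then the matrix $[e^{ij\phi_a}]_{0\le j<d,\,a}$ has squared norm at most $d+2\pi/\delta$.

\begin{lemma}\label{lem:observe}
Let $d\ge4$ be an integer, and suppose that every interval of length $1/d$ contains at most $k$ eigenvalues of $B$.
Take $\Omega$ from Lemma~\ref{lem:flat}.
There are a number $g\ge1$ and a matrix $V$, formed from $r=O(k\log^2n)$ columns of $E\Omega^T$, such that the matrix $K$ with block rows $V^*U^j\Psi$, $0\le j<d$, satisfies
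\[gI/8\preceq K^*K\preceq2gI.\]
\end{lemma}
\begin{proof}
Let $Y=\Omega E^*\Psi$, and let $\Phi$ be the $d\times2n$ matrix with entries $\Phi_{ja}=\Theta_{aa}^j/\sqrt d$.
Divide the sorted eigenvalues of $B$ into $k$ classes according to position modulo $k$.
Within a class they are more than $1/d$ apart, and hence so are the angles $\pm\theta_a$.
Applying the large sieve to each class gives $\|\Phi\|^2\le(1+2\pi)k\le8k$.

We have $Y^*Y=\frac12\left[\begin{smallmatrix}I&I\\I&I\end{smallmatrix}\right]$.
So $\sum_tK_t^*K_t$ is a direct sum of $2\times2$ blocks, one for each pair $\pm\theta_a$.
The diagonal entries of a block are $1/2$, and its off-diagonal entries have modulus
\[\frac1{2d}\Big|\sum_{j<d}e^{2ij\theta_a}\Big|\le\frac1{2d\sin\theta_a}\le\frac14.\]
Lemma~\ref{lem:ports} thus applies with $\kappa=8k$.
Form $V$ from the columns indexed by the resulting set $T$.
Then $K^*K=d\sum_{t\in T}K_t^*K_t$, which gives the claim with $g=\rho d$.
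The spectrum of $B$ is covered by $d$ intervals of length $1/d$, so $kd\ge n$ and $g\ge1$.
\end{proof}

Set $s=g^{-1/2}$ and $c=\sqrt{1-s^2}$.
The loop in Algorithm~\ref{alg:rot} carries out the recurrence
\begin{equation}\label{eq:rec}
\begin{split}
y_j&=sV^*x_j,\qquad x_{j+1}=Fx_j,\\
F&=U\big(I-(1-c)VV^*\big).
\end{split}
\end{equation}
Let $R$ be the matrix with block rows $sV^*F^j$, $0\le j<d$, so that the record is $y=Rx_0$.
In this subsection, $C$ denotes the $rd\times2n$ matrix $R\Psi$.

\begin{algorithm}[t]
\caption{$[z]\gets\text{Rotation-Transform}(x)$}\label{alg:rot}
\begin{algorithmic}[1]
\Require The state is $Ex$, and the record $y$ is zero.
\For{$j=0,\ldots,d-1$}
\State Apply $\Omega$ to the first $n$ state coordinates.
\State For $t\in T$, rotate state coordinate $t$ with record coordinate $(j,t)$, mapping $(v,0)$ to $(cv,sv)$.
\State Apply $\Omega^T$ to the first $n$ state coordinates, then apply $U$ to the state.
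\EndFor
\State Apply an encoding of $C^+$ to $y$, and let $z$ be its first $n$ outputs.
\Ensure $z=Q^Tx/\beta$, where $\beta=O(\log^3n)$ is independent of $x$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:decode}
Under the assumptions of Lemma~\ref{lem:observe}, with $d=O(n)$ a power of two, $C$ has full column rank.
Moreover, $C^+$ has an encoding of scale $O(\log^3n)$ and size $\tO(dk^2)$.
\end{lemma}
\begin{proof}
We first bound $\|C^+\|$.
Start~\eqref{eq:rec} from $x_0=\Psi z$, so that $y=Cz$.
Unrolling the recurrence gives
\[x_j=U^jx_0-\frac{1-c}{s}\sum_{l<j}U^{j-l}Vy_l.\]
Multiplying by $sV^*$, we obtain
\begin{equation}\label{eq:compare}
sKz=\big(I+(1-c)L\big)y,
\end{equation}
where $L$ has blocks $V^*U^{j-l}V$ for $j>l$ and zero blocks elsewhere.

The range of $V$ lies in the range of $\Psi$, which is invariant under $U$ and $U^*$.
Hence $L$ is the strictly lower block triangular part of $KK^*$.
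Recursive bisection writes $L$ as a sum of $\log_2d$ matrices, each consisting of submatrices of $KK^*$ on disjoint rows and columns.
So $\|L\|\le2g\log_2d$.
Also $1-c\le s^2=1/g$ and $s\|Kz\|\ge\|z\|/\sqrt8$.
By~\eqref{eq:compare}, $C$ is injective and
\[\|C^+\|\le\sqrt8\,(1+2\log_2d).\]

We now find the structure of $C$.
For $|\zeta|=1$, define the unitary shift
\[Z(y_0,\ldots,y_{d-1})=(y_1,\ldots,y_{d-1},\zeta y_0).\]
The matrix $ZR-RF$ vanishes outside its last $r$ rows, and $\rank(F-U)\le r$.
Therefore
\[ZC-C\Theta=(ZR-RF)\Psi+R(F-U)\Psi\]
has rank at most $2r$.

The eigenvalues of $Z$ are the $d$th roots of $\zeta$.
Choose $\zeta$ so that none of them is an eigenvalue of $\Theta$.
We can write $Z=W^*\Xi W$ with $\Xi$ diagonal, where $W$ consists of a diagonal unitary scaling and $r$ unitary FFTs of length $d$.
Then $\rank(\Xi WC-WC\Theta)\le2r$ and $C^+=(WC)^+W$.
Lemma~\ref{lem:cauchy} gives scale $O(\log^3n)$ and size $\tO((rd+n)r)$.
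The size is $\tO(dk^2)$ because $n\le kd$.
\end{proof}

\begin{theorem}\label{thm:rot}
Let $A$ be a real symmetric $n\times n$ matrix with an encoding of scale $\alpha$ and size $O(m)$, where $n\le m\le n^2$.
This holds in particular if $A$ has $O(m)$ nonzeros and absolute row sums at most $\alpha$.
Let $d\ge1$, and suppose that every interval of length $\alpha/d$ contains at most $k$ eigenvalues of $A$.
Then every orthogonal eigenvector matrix of $A$ has rotation cost
\[\tO\big(d(m+k^2)\big).\]
\end{theorem}
\begin{proof}
For the statement about sparse matrices, use one coordinate for each nonzero $a_{ij}$.
Send input $j$ to coordinate $(i,j)$ with weight $\sqrt{|a_{ij}|/\alpha}$.
Collect it into output $i$ with the same weight times the sign of $a_{ij}$.
Both maps are direct sums of vectors of norm at most one, and their product is $A/\alpha$.
Lemma~\ref{lem:rules} gives the encoding.

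If $d>n$, the bound follows from Givens QR factorization of $Q$.
Otherwise, replace $d$ by the least power of two that is at least $\max(2d,4)$.
The hypotheses of Lemmas~\ref{lem:observe} and~\ref{lem:decode} then hold.

The loop in Algorithm~\ref{alg:rot} is an encoding of $RE$ with scale one and size $O(d(m+n\log n))$.
By Lemma~\ref{lem:walk}, $RE=C\Psi^*E$, so
\[C^+RE=\Psi^*E=\frac1{\sqrt2}\begin{bmatrix}Q^T\\Q^T\end{bmatrix}.\]
By Lemma~\ref{lem:decode}, the algorithm is an encoding of $Q^T$ with scale $O(\log^3n)$ and size $\tO(d(m+k^2))$.
Lemma~\ref{lem:amp} removes the scale.
\end{proof}

The hypothesis concerns only the number of eigenvalues in fairly long intervals.
It therefore follows from known estimates in the following two settings, where the graph need not have small separators.

\begin{corollary}\label{cor:regular}
Fix $\Delta\ge3$, and let $A$ be the adjacency matrix or Laplacian of a uniformly random $\Delta$-regular graph on $n$ vertices.
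With probability $1-o(1)$, every orthogonal eigenvector matrix of $A$ has rotation cost $\tO(n^{3/2})$.
\end{corollary}
\begin{proof}
The two matrices have the same eigenvectors, so consider the adjacency matrix.
Huang, McKenzie, and Yau~\cite{HMY} prove the following for each fixed $\epsilon>0$.
With probability $1-o(1)$, every eigenvalue except the largest is within $O(n^{-2/3+\epsilon})$ of the corresponding quantile of the Kesten--McKay law.
That law has bounded density for $\Delta\ge3$.
Taking $\epsilon<1/6$, we find that every interval of length $\Delta/\sqrt n$ contains $O(\sqrt n)$ eigenvalues.
Apply Theorem~\ref{thm:rot} with $\alpha=\Delta$, $m=n$, and $d=\sqrt n$.
\end{proof}

\begin{corollary}\label{cor:anderson}
Let $A_0$ be real symmetric, with $O(m)$ nonzeros and absolute row sums at most one, where $n\le m\le n^2$.
Let $A=A_0+\diag(\omega)$, where the $\omega_i$ are independent and uniform on $[-\sigma,\sigma]$ and $1/n\le\sigma\le1$.
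With probability $1-O(n^{-2})$, every orthogonal eigenvector matrix of $A$ has rotation cost $\tO(n\sqrt m/\sigma)$.
\end{corollary}
\begin{proof}
Let $\alpha=2$ and $d=\lceil n/(\sigma\sqrt m)\rceil$.
Cover $[-2,2]$ by $2d=O(n^{3/2})$ intervals of length $2/d$.
By Wegner's estimate~\cite{Wegner}, an interval $I$ contains $O(n|I|/\sigma)$ eigenvalues in expectation, which here is $O(\sqrt m)$.

Changing one $\omega_i$ changes this count by at most one, by interlacing.
By the bounded differences inequality, the count exceeds its mean by $\sqrt{2n\ln n}$ with probability at most $n^{-4}$.
Any interval of length $2/d$ meets at most three of the covering intervals.
A union bound shows that Theorem~\ref{thm:rot} applies with $k=\tO(\sqrt m)$.
\end{proof}

After rescaling, this includes the Anderson model with fixed uniform disorder on every graph of bounded degree.

\subsection{Lower Bound}

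Our rotation algorithm uses the encoding of $A$ only as a subroutine.
We now show that it is nearly optimal among algorithms that do so.
For $\|A\|\le1/2$, define a \emph{call} to be an application of
\[H(A)=\begin{bmatrix}A&\sqrt{I-A^2}\\\sqrt{I-A^2}&-A\end{bmatrix}\]
to any $2n$ coordinates.
A \emph{black-box transform} is a product of rotations and calls that equals $Q\oplus Z$ for an orthogonal eigenvector matrix $Q$ of $A$.
All angles and positions may depend on $A$.
We charge one for each rotation and $m$ for each call, where $n\le m\le n^2$.
The proof combines a covering argument, as in~\cite{FB}, with the hybrid argument of~\cite{BBBV}.

\begin{theorem}\label{thm:lower}
Some symmetric matrix with eigenvalues $i/n-1/2$, $1\le i\le n$, requires charge $\Omega(n\sqrt m/\log n)$ for every black-box transform.

Given any $n$ distinct numbers in $[-1/2,1/2]$, at least half of which lie in an interval of length $1/(32n)$, some symmetric matrix with these eigenvalues requires charge $\Omega(n^2/\log n)$.
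\end{theorem}
\begin{proof}
Let $\Lambda$ hold the eigenvalues.
Suppose that every matrix $Q\Lambda Q^T$ has a transform of charge at most $N$, where we may assume $n\le N\le n^2$.
Each makes at most $q=\lceil N/m\rceil\le n$ calls.
Partition the eigenvalues into groups of sizes $b_i$, each of diameter at most $1/(32q)$.
We claim that
\begin{equation}\label{eq:count}
\sum_ib_i(b_i-1)=O(N\log n).
\end{equation}

By a volume argument, the spectral unit ball of real skew-symmetric $b\times b$ matrices contains $2^{b(b-1)/2}$ points at mutual distance at least $1/2$.
The Cayley map $S\mapsto2(I+S)^{-1}-I$ sends them to orthogonal matrices.
It does not decrease their distances, by the resolvent identity and $\|I+S\|\le\sqrt2$.
Taking one block per group gives $2^{\sum b_i(b_i-1)/2}$ block diagonal orthogonal matrices $Q$ at mutual distance at least $1/2$.

Form $\Lambda_0$ by replacing all eigenvalues in a group by one member of that group.
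Each such $Q$ commutes with $\Lambda_0$, so
\[\|H(Q\Lambda Q^T)-H(\Lambda_0)\|=\|H(\Lambda)-H(\Lambda_0)\|\le\frac1{16q}.\]
Since the eigenvalues are distinct, the transform for $Q\Lambda Q^T$ yields $Q$ up to a signed permutation of the columns.
Replace its calls by $H(\Lambda_0)$, and round its angles to multiples of $1/(16N)$.
The result, together with the signed permutation, determines $Q$ to within $1/8$, and so identifies it within our family.
These descriptions involve $O(N)$ coordinates, and there are only $2^{O(N\log n)}$ of them.
This proves~\eqref{eq:count}.

For the second statement, use one group of size at least $n/2$ and singletons otherwise.
For the first, use as many groups of $\lfloor n/(32q)\rfloor+1$ consecutive eigenvalues as possible.
Then~\eqref{eq:count} gives $n^2/q=O(N\log n)$.
If $N\ge m$, then $q\le2N/m$, so $N=\Omega(n\sqrt{m/\log n})$.
Otherwise $q=1$, and $N=\Omega(n^2/\log n)$.
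Both bounds are $\Omega(n\sqrt m/\log n)$.
\end{proof}

For the evenly spaced spectrum, the construction of Theorem~\ref{thm:rot} with $d=n/\sqrt m$ and $k=O(\sqrt m)$ has charge $\tO(n\sqrt m)$, which matches the first bound.

\section{Conclusion}

\begin{table}[t]
\centering
{\footnotesize
\begin{tabular}{|l|l|c|c|}
\hline
Method & Assumption & Operations & Stable\\
\hline
Explicit $Q$ & none & $n^2$ & yes\\
Band reduction~\cite{BLS,SBDH} & none & $n^2$ per stage & yes\\
Theorem~\ref{thm:arith} & none & $n^{7/4}$ & not claimed\\
Theorem~\ref{thm:arith} & (M) & $n^{3/2}$ & not claimed\\
Theorem~\ref{thm:rot} & (S) & $n^{3/2}$ & yes\\
\hline
\end{tabular}}
\vspace{.1cm}
\caption{Cost per vector for a matrix with $O(n)$ nonzeros, omitting logarithmic factors and precomputation.
(M): multiplicities are at most $\sqrt n$.
(S): absolute row sums are $O(1)$, and intervals of length $n^{-1/2}$ contain $\tO(\sqrt n)$ eigenvalues.}
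\label{tab:compare}
\end{table}

Table~\ref{tab:compare} summarizes the bounds for sparse matrices.
In exact arithmetic, the quadratic cost of back-transformation is a feature of the usual representations of $Q$, and can be avoided for every sparse symmetric matrix.
When the eigenvalues are not heavily clustered, it can be avoided using rotations alone.
The constants and logarithmic factors in our constructions are large, so the results are asymptotic.

Several questions remain open:
\begin{itemize}
\item whether the exponent $7/4$ can be lowered to $3/2$ in the presence of large eigenspaces,
\item whether the zero padding in Theorem~\ref{thm:rot} can be removed,
\item whether every sparse symmetric matrix has an eigenvector matrix of rotation cost $O(n^{2-\epsilon})$ for a fixed $\epsilon>0$.
\end{itemize}
Theorem~\ref{thm:lower} does not rule out the last of these, because its hard instances need not be sparse.
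It shows that a proof would have to use more about $A$ than the ability to call an encoding of it.

\end{document}
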